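# A kriging threshold for learning one-layer neural networks from Gaussian Matérn covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of NN-GLS, the neural network estimator of Zhan and Datta for geospatial data, concerns an exact minimizer of a non-convex loss. We ask when an accurate estimator can actually be computed. We take $d$ covariates that are independent Gaussian Matérn fields with known common parameters and smoothness $\nu$, planar sites with separation of order $h=d^{-b}$, and one-layer networks of any width with inner weights of norm at most $M=d^a$.

If $a<\nu b$, we give a polynomial-time estimator for polynomially large grids and hard-core Poisson designs. For any bounded mean function, its squared error is within any fixed $\delta$ of that of the best cosine network with bounded total outer weight. For $\nu\le2$, the outer weight and $1/\delta$ may grow polynomially, and logistic networks are also covered. If $a>\nu b$ and learning with errors is hard, no polynomial-time estimator has this guarantee on any design with that separation.

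The threshold is therefore the point where $M^2$ times the kriging variance $h^{2\nu}$ crosses one. For $\nu>1$, the tractable region includes cases where, under the same hardness assumption, learning from neighboring pairs or from a random walk is intractable.

*Keywords:* geostatistics, Gaussian process, neural networks, kriging, computational complexity.

## 1 Introduction

Geostatistical regression describes a response by a function of covariates plus a spatially correlated error. Zhan and Datta (2023) model that function with a neural network and fit it by generalized least squares. They prove consistency and error rates for the exact minimizer over a class of one-layer networks. They leave open the gap between this minimizer and what an algorithm can compute, and note that the gap is unresolved even without spatial dependence.

For independent data there is a serious obstacle. Under lattice assumptions, a single periodic unit cannot be learned in polynomial time from noisy Gaussian examples (Song et al., 2021), and neither can a general one-layer ReLU network (Li et al., 2024). Recent polynomial-time algorithms require special structure, such as positive outer weights (Diakonikolas et al., 2026; Zheng, 2026). Others evaluate the regression function at chosen inputs (Chen et al., 2021; Liu, 2025). Even with such queries, the guarantee of Diakonikolas et al. (2023) for misspecified networks costs time exponential in the inverse accuracy.

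Dependence among covariates can partly replace queries. This is known for Boolean functions observed along a random walk (Bshouty et al., 2005; Cornacchia et al., 2026). Those methods compare responses at two inputs so similar that the target changes little between them. A smooth spatial field has more structure than a random walk, because kriging from several neighbors is far more accurate than copying the nearest one.

We show that, for Gaussian Matérn covariates, the kriging variance decides whether networks can be learned efficiently. The input $\omega^\top X(s)$ of a hidden unit with $|\omega|=M$ has kriging error of order $Mh^\nu$. When this is polynomially small, we construct a polynomial-time estimator that competes with networks of any width (Theorem 1). When it is polynomially large, no such estimator exists under the learning with errors assumption (Theorem 2). The two sides match for cosine networks at fixed outer weight and accuracy for every $\nu$. They match for logistic networks when $\nu\le2$.

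The main difficulty is the range $h^{-1}\ll M\ll h^{-\nu}$, which exists when $\nu>1$. There a unit can oscillate many times between adjacent sites, and Theorem 2 shows that pairs of sites do not suffice. We use products of several responses to expose a small contrast of the covariates, and then pass what is learned to successively larger contrasts. The key step converts a weak correlation with an unknown plane wave into an almost exact representation of that wave at a slightly smaller scale, without finding its frequency. To our knowledge, neither the threshold nor tractability in this range was known.

Section 2 gives background, Section 3 describes the method, and Section 4 states the results. The algorithm and all proofs are in the Supplement.

## 2 Preliminaries

### 2.1 Matérn processes and kriging

The Matérn correlation with decay $\phi$ and smoothness $\nu$ is a mixture of Gaussian kernels:
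$$
\rho(u)=\frac{2^{1-\nu}}{\Gamma(\nu)}(\phi u)^\nu K_\nu(\phi u)=\int_0^\infty e^{-zu^2}m(z)\,dz,\qquad m(z)\propto z^{-\nu-1}e^{-\phi^2/(4z)}. \tag{1}
$$
It decays exponentially. Its planar spectral density is of order $(1+|\xi|)^{-2\nu-2}$, and its kriging variance on a grid of spacing $h$ is of order $h^{2\nu}$ (Stein, 1999).

### 2.2 Neural networks

For an activation $\sigma$, let
$$
\mathcal F_\sigma(V,M)=\Big\{\alpha_0+\sum_{j=1}^{k}\alpha_j\sigma(\omega_j^\top x+c_j):\ k\in\mathbb N,\ \sum_{j=0}^k|\alpha_j|\le V,\ |\omega_j|\le M\Big\},
$$
where $|\cdot|$ is the Euclidean norm. This class contains the sieve of Zhan and Datta with the same $V$ and $M$. Their theory permits any bounded Lipschitz activation, including the cosine and the logistic function.

## 3 Learning from products of neighboring responses

The estimator repeatedly improves a current fit $\hat f$ to the mean $f_0$. Write
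$$
r=f_0-\hat f,\qquad \tilde Y(s)=Y(s)-\hat f(X(s)),\qquad e_\omega(x)=\exp(i\omega^\top x).
$$
Suppose that $r$ correlates with $e_\omega$ for some unknown $|\omega|\le M$. The task is to find a function that correlates with $r$.

### 3.1 Row products

Nonzero integer lags $n=(n_1,\dots,n_L)$ define a *row* of sites $s_v=(h\sum_l v_ln_l,\,0)$, $v\in\{0,1\}^L$, with repetitions allowed. Put
$$
G=\prod_v\tilde Y(s_v),\qquad U=\sum_v(-1)^{v_1+\dots+v_L}X(s_v). \tag{2}
$$
For suitable lags, $G$ correlates with $e_\omega(U)$, and $U$ has small variance. Such products underlie the Gowers norms (Gowers, 2001) and the polynomial-phase transform (Peleg and Friedlander, 1995). We also use the *one-site row*, for which $G=\tilde Y(0)$ and $U=X(0)$.

### 3.2 Parallel rows

Let $\Gamma_j$ be the cross-covariance matrix of one covariate between a row and its vertical translate by $jh$. By (1),
$$
\Gamma_j=\int e^{-zj^2h^2}\big(e^{-z|s_v-s_{v'}|^2}\big)_{v,v'}\,m(z)\,dz,
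$$
so $\Gamma_0\succeq\Gamma_1\succeq\dots\succeq0$. The covariates on the two rows therefore have the joint law of
$$
\Delta_1+\dots+\Delta_j+W_j\quad\text{and}\quad\Delta_1'+\dots+\Delta_j'+W_j. \tag{3}
$$
Here all distinct terms are independent centered Gaussian vectors. The terms $\Delta_l,\Delta_l'$ have covariance $(\Gamma_{l-1}-\Gamma_l)\otimes I_d$, and $W_j$ has covariance $\Gamma_j\otimes I_d$. For a single row we couple these decompositions by $W_{j-1}=\Delta_j+W_j$.

Applying the contrast in (2) to each term gives
$$
U=t_1Z_1+\dots+t_jZ_j+U_j,
$$
where the $Z_l$ are independent $N(0,I_d)$ vectors and $U_j$ is a function of $W_j$. The variances are
$$
t_j^2=\int q(z)\big(e^{-z(j-1)^2h^2}-e^{-zj^2h^2}\big)m(z)\,dz,\qquad q(z)=E_{\xi\sim N(0,2z)}\prod_{l=1}^L4\sin^2(\xi n_lh/2). \tag{4}
$$
For the one-site row, $q=1$.

The vectors $Z_l,Z_l'$ are not observed. We draw them from their Gaussian conditional law given the observed covariates. They then have the correct joint law with the responses.

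### 3.3 Sharpening and growth

Let $Z\sim N(0,I_d)$. We use a weak and a strong form of information about a frequency.

**Definition 1.** Let $B(x,\zeta)\in\mathbb R^K$, where $\zeta$ is an independent auxiliary Gaussian vector and $E|B(Z,\zeta)|^2\le K$. We call $B$ a *witness* for $\omega$ at scale $t$ with strength $\gamma$ if
$$
|E[B(Z,\zeta)e_{t\omega}(Z)]|\ge\gamma.
$$

**Definition 2.** A *dictionary* is a map $\chi:\mathbb R^d\to\mathbb R^p$ with $E[\chi(Z)\chi(Z)^\top]\preceq I$. It *captures* $\theta$ within $\eta$ if $A=E[\chi(Z)e_\theta(Z)]$ satisfies
$$
E|A^\top\chi(Z)-e_\theta(Z)|^2\le\eta^2.
$$

*Sharpening* (Lemma S1) uses no data. It turns a witness at scale $t$ into a dictionary that captures $t'\omega$, provided that $t'/t$ is at most a fixed negative power of $d$.

*Growth* (Lemma S2) starts from dictionaries $\chi_j$ that capture $t_j\omega$, for $j\le J$. It builds a recurrent network
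$$
\Phi_0=1,\qquad\Psi_j=\Phi_{j-1}\otimes\chi_j(Z_j),\qquad\Phi_j=P_j^\top\Psi_j. \tag{5}
$$
To obtain $P_j$, average $GG'\Psi_j\Psi_j'^\top$ over fresh pairs of rows at distance $jh$, where primes refer to the second row. Symmetrize the average and take its $K$ leading orthonormal eigenvectors, or all of them if there are fewer. The output $\Phi_J$ gives a witness at the larger scale
$$
T=(t_1^2+\dots+t_J^2)^{1/2}.
$$
Sequential spectral truncation of this kind comes from tensor trains and matrix product state tomography (Oseledets, 2011; Cramer et al., 2010; Bakshi et al., 2025).

The constant $1$ is a witness at scale $1/M$. When $Mh^\nu$ is polynomially small, growth gains more scale than sharpening loses. A bounded number of alternations then brings us to the one-site row.

## 4 Theory

### 4.1 Notations and Assumptions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. For functions on $\mathbb R^d$ they refer to $N(0,I_d)$. We let $d\to\infty$ with
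$$
M=d^a,\qquad h=d^{-b},\qquad L=\max(1,\lceil\nu\rceil-1),
$$
where $a>0$ and $b\ge0$ are fixed.

"Polynomial" means $d^{O(1)}$. Constants and exponents may depend on all fixed parameters, but not on $f_0$. A polynomial-time estimator may be randomized and must return a function that can be evaluated in polynomial time. As usual, we suppress rounding to polynomially many bits.

**Assumption 1 (Data generation process).** For $s\in\mathbb R^2$,
$$
Y(s)=f_0(X(s))+\epsilon(s),
$$
where $f_0:\mathbb R^d\to[-1,1]$ is measurable. The coordinates of $X$ are independent centered Gaussian processes with unit variance and known correlation (1). The error $\epsilon$ is independent of $X$ and has variance at most one. It is the sum of a centered Gaussian Matérn process and an independent Gaussian nugget, with arbitrary fixed parameters. Either part may vanish.

**Assumption 2 (Spatial design).** The sites lie in a square of side $d^{C_0}$. They are either

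- (a) the points of $h\mathbb Z^2$, or
- (b) the points of a unit-intensity Poisson process, independent of $(X,\epsilon)$, that have no other point within distance $h/2$.

The last assumption is used only for the lower bound.

**Assumption 3 (Learning with errors).** For every constant $C$, there are a modulus $p$ with $\ell^C\le p\le\ell^{O(1)}$ and an integer noise law with $P(|e|>p\ell^{-C})=\ell^{-\omega(1)}$ for which the following holds. Let $S$ be uniform on $\{0,1\}^\ell$, let the $A_i$ be independent and uniform on $\mathbb Z_p^\ell$, and let the $e_i$ be independent noise draws. No randomized polynomial-time algorithm distinguishes polynomially many pairs $(A_i,\,A_i^\top S+e_i\bmod p)$ from uniform pairs with advantage $1/2$ for all large $\ell$.

This standard assumption holds unless worst-case lattice problems can be approximated within a polynomial factor in quantum polynomial time (Regev, 2009; Brakerski et al., 2013).

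### 4.2 Main results

**Theorem 1 (Polynomial-time estimation).** Suppose that $a<\nu b$. Let $V\ge1$ and $0<\delta<1$ satisfy $V/\delta=O(d^g)$ for a fixed $g\ge0$. If $\nu>2$, suppose also that
$$
g\le\frac{\nu b-a}{8\nu L2^L}. \tag{6}
$$
Under Assumptions 1 and 2, with $C_0$ large enough, there is a polynomial-time estimator $\hat f$ such that
$$
\|\hat f-f_0\|^2\le\inf_{f\in\mathcal F_{\cos}(V,M)}\|f-f_0\|^2+\delta \tag{7}
$$
with probability tending to one, uniformly in $f_0$.

The mean need not be a network. There is no condition on the width, the signs of the outer weights, or the separation of the inner weights. Condition (6) always holds when $V$ and $\delta$ are fixed.

**Corollary 1 (Other activations).** Under the conditions of Theorem 1 with $\nu\le2$, the conclusion also holds for the logistic activation. If in addition $a+g<\nu b$, it holds for every 1-Lipschitz activation with values in $[-1,1]$.

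The lower bound depends on the covariates only through their kriging variances.

**Theorem 2 (Hardness).** Suppose that Assumption 3 holds. Let the $n\times d$ covariate matrix have independent $N(0,R)$ columns, where the sites and the correlation matrix $R$ can be generated in polynomial time. Let $F_{ii}$ be the conditional variance of the $i$th entry of a column given the earlier entries, and suppose that
$$
M^2\min_iF_{ii}\ge d^{c}
$$
for a fixed $c>0$. Let the errors be independent $N(0,1)$ variables.

Then no polynomial-time estimator attains $\|\hat f-f_0\|^2\le1/100$ with probability at least $3/4$ for all large $d$ and all $f_0\in\mathcal F_{\cos}(1,M)$. The same holds for the functions in $\mathcal F_{\rm logistic}(6dM,M)$ that are bounded by one.

### 4.3 The threshold for Matérn Gaussian processes

**Corollary 2.** Under Assumption 3, the conclusion of Theorem 2 holds in each of the following cases.

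1. We have $a>\nu b$, and the covariates of Assumption 1 are observed on any polynomial-time constructible design with separation at least $h/2$.
2. We have $a>b$, and these covariates are observed on independent copies of pairs of sites, each at distance at least $h/2$.
3. We have $a>b$, and the covariates are independent stationary Gaussian Markov chains with unit variance and lag-one correlation $\rho(h)$.

Theorem 1 and case 1 locate the threshold at $a=\nu b$. For $\nu>1$ and $b<a<\nu b$, Theorem 1 applies although cases 2 and 3 are hard. For example, with $\nu=3/2$, logistic networks with weights up to nearly $h^{-3/2}$ can be learned from the spatial data, whereas pairs cannot go beyond $h^{-1}$.

Case 1 includes $b=0$, the fixed separation assumed by Zhan and Datta. In that regime, under Assumption 3, no polynomial-time implementation of NN-GLS can be uniformly accurate over these classes once the inner weights grow as a power of $d$.

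## 5 Discussion

In the existing theory of NN-GLS, spatial dependence is a feature of the errors and affects statistical efficiency. Our results show that dependence in the covariates can determine whether accurate estimation is computationally possible. The threshold is purely computational, since least squares on widely separated sites needs only polynomially many observations on either side of it (cf. Barron, 1994).

The results have several limits. The estimator is a recurrent network, and we make no claim that backpropagation on the GLS loss finds it. Its running time has a large exponent that depends on $\nu b-a$, so we do not propose it for practical use. The covariates must be Gaussian with a known common correlation. We do not settle the boundary $a=\nu b$. We also do not know whether (6) is necessary for $\nu>2$; it arises only from Lemma S3.

# Supplement

## S1 Algorithm

Set
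$$
\tau=\frac{\delta}{8V},\qquad\kappa=\min(1,\nu),\qquad x_1=b-\frac a\nu,\qquad w=\frac{\kappa x_1}{8}.
$$
Fix $x_1<\dots<x_I=b$ with $\nu(x_{i+1}-x_i)\le w$, so that $I$ does not depend on $d$. Put $N_i=\lfloor d^{x_i}\rfloor$ and $H_i=N_ih$.

Start from $\hat f=0$ and repeat the following round $\lceil128/\tau^2\rceil+1$ times, always with fresh data.

1. For every choice of lag vectors $n^{(1)},\dots,n^{(I)}$ with $0<|n_l^{(i)}|\le N_i$, do the following.
   - Start from $B=1$ at scale $T_0=1/M$.
   - For $i=1,\dots,I$, take the row with lags $n^{(i)}$ and let $J=N_i$. Sharpen $B$ to each scale $t_j$ in (4), run (5), and replace $B$ by the resulting map at scale $T_i=(\sum_jt_j^2)^{1/2}$.
   - Sharpen and run (5) once more, for the one-site row with $J=\lceil h^{-1}\log^2d\rceil$. Form a direction $u$ as in Step 2 of Section S2.4.
2. Add the directions $u=0$ and $u=-\hat f$.
3. Clip each function $\hat f+\tau u/16$ to $[-1,1]$. Replace $\hat f$ by the one with the smallest validation squared error.

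## S2 Proofs

We first suppose that the algorithm receives independent copies of the data on each configuration of sites that it needs. Lemma S6 removes this idealization. At each step, we condition on all previously constructed objects.

"With high probability" means that the failure probability can be made smaller than any prescribed inverse polynomial by enlarging the polynomial sample sizes. Since $|r|\le2$,
$$
|G|\le\prod_v(2+|\epsilon(s_v)|). \tag{S1}
$$
The right side has bounded moments and is independent of the covariates and the $Z_j$.

### S2.1 Sharpening

**Lemma S1.** Let $K$, $1/\gamma$ and $1/\eta$ be polynomial, and let $0<s\le d^{-w}$. From a polynomial-time map $B$, one can construct in polynomial time a polynomial-time map $\chi$ with the following property. If $B$ is a witness for $\omega$ at scale $t$ with strength $\gamma$, then with high probability $\chi$ is a dictionary that captures $st\omega$ within $\eta$.

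*Proof.* We may take $\eta\le1$. Put $\theta=t\omega$, $\bar s=(1-s^2)^{1/2}$ and $B_0=2K/\gamma$. Replace $B$ by $B1\{|B|\le B_0\}$. This changes $E[Be_\theta]$ by at most $K/B_0$, so afterwards $\mu=E[Be_\theta]$ satisfies $|\mu|\ge\gamma/2$.

*Step 1: an approximate reproducing formula.* Let $F(x)=e_\theta(x)E_\zeta B(x,\zeta)$, and let $F_l$ be its Hermite component of degree $l$. Then $F_0=\mu$ and $\|F\|\le B_0$. For $W\sim N(0,I_d)$, Mehler's formula gives
$$
E_WF(s\xi+\bar sW)=\sum_{l\ge0}s^lF_l(\xi).
$$
The operator $\mathcal N=-\nabla^2+\xi^\top\nabla$, where $\nabla^2$ is the Laplacian, multiplies degree $l$ by $l$. For a fixed integer $k$, put
$$
\Pi=\prod_{j=1}^k(1-\mathcal N/j).
$$
This operator preserves degree zero and annihilates degrees $1,\dots,k$. It multiplies degree $l>k$ by a number of modulus $\binom{l-1}{k}\le2^l$. Hence, for $s\le1/2$,
$$
\big\|\Pi\,E_WF(s\,\cdot+\bar sW)-\mu\big\|\le(2s)^{k+1}B_0. \tag{S2}
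$$

Let $p(x\mid\xi)$ be the density of $N(s\xi,\bar s^2I)$. Differentiation in $\xi$ gives
$$
\Pi\,p(x\mid\xi)=\Lambda\big((x-s\xi)/\bar s,\ \xi\big)\,p(x\mid\xi)
$$
for a real polynomial $\Lambda$ that does not depend on $\theta$. It is a sum of $O(d^k)$ monomials of degree at most $2k$ with bounded coefficients. Its Gaussian $L^4$ norm is therefore $O(d^k)$.

Define the real, computable functions
$$
b_{W,\zeta}(\xi)=\Lambda(W,\xi)\,B(s\xi+\bar sW,\zeta).
$$
Since $F$ is bounded, we may differentiate under the integral in (S2). Multiplying by $e_{-s\theta}(\xi)$ and conjugating then gives
$$
\big\|E_{W,\zeta}[e_{-\bar s\theta}(W)\,b_{W,\zeta}]-\bar\mu\,e_{s\theta}\big\|\le(2s)^{k+1}B_0. \tag{S3}
$$

*Step 2: sampling.* Draw $N$ independent pairs $(W_i,\zeta_i)$ and stack the functions $b_{W_i,\zeta_i}$ into one vector $\mathbf b$. Replacing the expectation in (S3) by the sample average causes an error whose expected squared norm is at most $B_0^2\|\Lambda\|^2/N$.

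Let $A_0$ have blocks $N^{-1}e_{-\bar s\theta}(W_i)\mu/|\mu|^2$, so that $|A_0|\le2/\gamma$. Put $\eta'=\eta^2/6$. Because $s\le d^{-w}$, a sufficiently large constant $k$ and polynomial $N$ give, with high probability,
$$
\|A_0^\top\mathbf b-e_{s\theta}\|\le\eta'.
$$
The algorithm does not need to know $A_0$.

*Step 3: normalization.* By Markov's inequality, $E_\xi|\mathbf b(\xi)|^4$ is polynomial with high probability. For any inverse polynomial $\lambda$, simulation therefore gives, with high probability, an empirical Gram matrix $\hat Q$ with $\|\hat Q-E[\mathbf b\mathbf b^\top]\|_{\rm op}\le\lambda$. Then
$$
\chi=(\hat Q+\lambda I)^{-1/2}\mathbf b
$$
is a dictionary.

The vector $A_1=(\hat Q+\lambda I)^{1/2}A_0$ satisfies $A_1^\top\chi=A_0^\top\mathbf b$. For small enough $\lambda$,
$$
|A_1|^2\le(1+\eta')^2+2\lambda|A_0|^2\le(1+2\eta')^2.
$$
For $A=E[\chi e_{s\theta}]$, we have $|\bar A_1^\top A|\ge1-\eta'$, and so $|A|\ge1-3\eta'$. Finally,
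$$
\|A^\top\chi-e_{s\theta}\|^2=1-2|A|^2+\|A^\top\chi\|^2\le1-|A|^2\le\eta^2.\qquad\square
$$

### S2.2 Growth

**Lemma S2.** Fix a row, and let $J$ and $1/\eta_0$ be polynomial. There are polynomial $K$ and $1/\eta$ with the following property. Suppose that, for each $j\le J$, the dictionary $\chi_j$ has polynomial dimension and captures $t_j\omega$ within $\eta$. Then (5) gives $E[\Phi_J\Phi_J^\top]\preceq I$, the vector
$$
D_J=E\big[\Phi_J\,e_\omega(t_1Z_1+\dots+t_JZ_J)\big]
$$
has norm at most one, and with high probability
$$
\big|E[G\,D_J^\top\Phi_J\,e_\omega(U_J)]-E[G\,e_\omega(U)]\big|\le\eta_0. \tag{S4}
$$

*Proof.* Independence of the $Z_j$ and orthonormality of the columns of $P_j$ show inductively that $E[\Psi_j\Psi_j^\top]\preceq I$ and $E[\Phi_j\Phi_j^\top]\preceq I$.

Put $A_j=E[\chi_je_{t_j\omega}]$, so that $|A_j|\le1$ by Bessel's inequality. Defining $D_j$ in the same way as $D_J$, we have
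$$
D_0=1,\qquad D_j=P_j^\top(D_{j-1}\otimes A_j).
$$
Thus $|D_j|\le1$.

*Step 1: the discarded directions.* The Matérn part of the error has a decomposition like (3), and the nuggets on different rows are independent. Let $\mathcal W_j$ consist of $W_j$ and the shared part of the errors. Given $\mathcal W_j$, the vectors $G\Psi_j$ and $G'\Psi_j'$ are independent and identically distributed. Therefore
$$
R_j:=E[GG'\Psi_j\Psi_j'^\top]=E\Big[E(G\Psi_j\mid\mathcal W_j)\,E(G\Psi_j\mid\mathcal W_j)^\top\Big]\succeq0. \tag{S5}
$$
Since $\Psi_j$ is independent of $\mathcal W_j$, the conditional Bessel inequality gives $\operatorname{tr}R_j\le EG^2\le C$.

By (S1) and the independence of $\Psi_j$ and $\Psi_j'$,
$$
E\|GG'\Psi_j\Psi_j'^\top\|_F^2\le C(\dim\Psi_j)^2.
$$
Polynomially many pairs of rows therefore give $\|\hat R_j-R_j\|_{\rm op}\le1/K$ with high probability, where $\hat R_j$ is the symmetrized average.

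Let $y$ be a complex vector with $|y|\le1$ and $P_j^\top y=0$. Either $y=0$, or Weyl's inequality gives
$$
\bar y^\top R_jy\le\lambda_{K+1}(R_j)+2/K\le C/K. \tag{S6}
$$

*Step 2: telescoping.* Let $\mathcal I_j=E[G\,D_j^\top\Phi_j\,e_\omega(U_j)]$, so that $\mathcal I_0=E[Ge_\omega(U)]$. In $\mathcal I_{j-1}$, write
$$
e_\omega(U_{j-1})=e_{t_j\omega}(Z_j)\,e_\omega(U_j),
$$
and replace the first factor by $A_j^\top\chi_j(Z_j)$. By Cauchy–Schwarz and the independence of $\Phi_{j-1}$ and $Z_j$, this changes the value by at most $\|G\|\eta$.

The resulting expression differs from $\mathcal I_j$ by
$$
E[G\,y^\top\Psi_j\,e_\omega(U_j)],\qquad y=(I-P_jP_j^\top)(D_{j-1}\otimes A_j).
$$
The factor $e_\omega(U_j)$ has modulus one and is determined by $\mathcal W_j$. By (S5) and (S6), this difference is at most $CK^{-1/2}$ in modulus. Hence
$$
|\mathcal I_J-\mathcal I_0|\le CJ(\eta+K^{-1/2}),
$$
which proves (S4). $\square$

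### S2.3 Properties of Matérn rows and designs

**Lemma S3 (Signal).** Suppose that $|E[r(X)e_\omega(X)]|\ge\tau$. Let $\beta=1$ if $L=1$. Otherwise let $\beta=c_L\tau^{2^L}$ for a sufficiently small constant $c_L$. For every integer $N\ge1/\beta$, there are lags with $\beta N\le|n_l|\le N$ such that
$$
|E[Ge_\omega(U)]|\ge\tau^{2^L}/2.
$$

*Proof.* Define stationary sequences, indexed by $k\in\mathbb Z$, by
$$
\Theta_0(k)=\tilde Y(kh,0)\,e_\omega(X(kh,0)),\qquad\Theta_l(k)=\Theta_{l-1}(k)\,\overline{\Theta_{l-1}(k+n_l)}.
$$
Let $\mu_l=E\Theta_l(0)$. Then $|\mu_0|\ge\tau$ and $\mu_L=E[Ge_\omega(U)]$.

Suppose that $L=1$, and take $n_1=N$. Each covariate and the error have nonnegative correlation between the two sites. Their values at the two sites are therefore independent and identically distributed given a shared Gaussian vector $\mathcal W$. Hence
$$
\mu_1=E\big|E(\Theta_0(0)\mid\mathcal W)\big|^2\ge\tau^2.
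$$

For $L\ge2$, we use van der Corput's argument. Draw the lags independently, each as the difference of two independent uniform elements of $\{1,\dots,N\}$. Stationarity gives
$$
E_{n_l}\mu_l=E\Big|N^{-1}\sum_{k=1}^N\Theta_{l-1}(k)\Big|^2\ge|\mu_{l-1}|^2.
$$
By Jensen's inequality and induction, $E_n|\mu_L|\ge\tau^{2^L}$. Also $|\mu_L|\le C$ by (S1). The probability that some $|n_l|<\beta N$ is at most $L(2\beta N+1)/N\le3L\beta$. For small $c_L$, such lags contribute at most $\tau^{2^L}/2$ to $E_n|\mu_L|$. Some remaining choice of lags therefore has the stated property. $\square$

**Lemma S4 (Scales).** Let $H=Nh\le1$ and $\beta N\le|n_l|\le N$. Then
$$
\max_{j\le N}t_j^2\le CH^{2\nu}N^{-\kappa}\log(2/H),\qquad\sum_{j\le N}t_j^2\ge c\beta^{2L}H^{2\nu}.
$$
For the one-site row, $t_j^2\le Ch^\kappa$ for every $j$.

*Proof.* From (4), $q(z)\le C\min\{1,(zH^2)^L\}$. For $j\le N$,
$$
e^{-z(j-1)^2h^2}-e^{-zj^2h^2}\le\min\{1,\sqrt z\,h,\,2zhH\}\le2N^{-\kappa}\min\{zH^2,(zH^2)^{\kappa/2}\}.
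$$
Since $\kappa/2<\nu$, the range $z\ge H^{-2}$ contributes at most $CN^{-\kappa}H^{2\nu}$ to (4). For $z\le H^{-2}$, we have $(zH^2)^{L+1}\le(zH^2)^\nu$, because $L+1\ge\nu$. This range contributes at most
$$
CN^{-\kappa}H^{2\nu}\int_0^{H^{-2}}z^{-1}e^{-\phi^2/(4z)}\,dz\le CN^{-\kappa}H^{2\nu}\log(2/H).
$$

Next,
$$
\sum_{j\le N}t_j^2=\int q(z)(1-e^{-zH^2})m(z)\,dz.
$$
For $z\in[H^{-2},2H^{-2}]$, the event $\xi H\in[1,2]$ in (4) has probability bounded below. On this event every factor is at least $c\beta^2$. The interval has $m$-mass at least $cH^{2\nu}$, which proves the lower bound.

For the one-site row, $t_j^2\le\int(\sqrt z\,h)^\kappa m(z)\,dz=Ch^\kappa$. $\square$

The next bound is standard; see Wendland (2004, Chapter 12).

**Lemma S5 (Eigenvalues).** A Matérn correlation matrix on sites separated by at least $h/2$ has smallest eigenvalue at least $ch^{2\nu}$.

*Proof.* Take a smooth positive definite function $k$ with $k(0)=1$, supported in the open disc of radius $1/2$. Since $h\le1$, the Fourier transform of $k(\cdot/h)$ is at most
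$$
Ch^2(1+h|\xi|)^{-2\nu-2}\le Ch^{-2\nu}(1+|\xi|)^{-2\nu-2}.
$$
So $\rho(|\cdot|)-ch^{2\nu}k(\cdot/h)$ is positive definite for small $c$. The matrix of $k(\cdot/h)$ on the sites is the identity. $\square$

**Lemma S6 (Nearly independent configurations).** Fix a polynomially long list of subsets of $h\mathbb Z^2$, each with at most $2^{L+1}$ sites and diameter at most $d$. Under Assumptions 1 and 2, with $C_0$ large enough, one can select sites in polynomial time whose data are within total variation distance $o(1)$ of independent samples on the listed subsets. The bound is uniform in $f_0$.

*Proof.* Divide the square into cells of side $4d$. In design (a), place a translate of each subset near the center of its own cell.

In design (b), fix an inverse polynomial $\eta<h/4$ and place a translate in the same way. With probability at least $c\eta^{2^{L+2}}$, there is exactly one Poisson point within distance $\eta$ of each of its sites, and no other point within distance one of them. These points survive the thinning. The events are independent across cells. Allotting polynomially many cells to each subset therefore supplies all subsets with probability $1-o(1)$.

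Condition on the selected sites. Let $\Sigma$ be the covariance matrix of the covariates and the Matérn part of the errors at these sites, omitting the latter if it vanishes. Let $\Sigma_0$ be its ideal block-diagonal version. Matérn correlations are Hölder continuous and decay exponentially, so the entries of $\Sigma-\Sigma_0$ are $O(\eta^c+e^{-cd})$.

By Lemma S5, $\|\Sigma_0^{-1}\|_{\rm op}$ is polynomial. The dimension is polynomial and does not depend on $\eta$. We can therefore choose $\eta$ so that
$$
D=\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}
$$
has Frobenius norm $o(1)$. The Kullback–Leibler divergence between the two Gaussian laws is then at most $\|D\|_F^2/2$, and Pinsker's inequality applies. The nuggets are exactly independent, and the responses are functions of all these variables. $\square$

### S2.4 Proof of Theorem 1

*Step 1: increasing the scale.* Consider a round in which $|E[re_\omega]|\ge\tau$ for some $|\omega|\le M$, and fix such an $\omega$.

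The number $\beta$ in Lemma S3 satisfies $\beta^L\ge cd^{-w}$. This is immediate when $\nu\le2$, and follows from (6) when $\nu>2$. In particular, $\beta N_i\ge1$ for large $d$. Consider the run in which every $n^{(i)}$ is given by Lemma S3.

Since $\kappa x_i/2\ge4w$, Lemma S4 shows that at stage $i$,
$$
\max_jt_j\le CH_i^\nu d^{-4w}\sqrt{\log d},\qquad T_i\ge cd^{-w}H_i^\nu.
$$
We have $T_0=d^{-a}\ge H_1^\nu$. The spacing of the $x_i$ gives $T_{i-1}\ge cd^{-2w}H_i^\nu$ for $i\ge2$. Consequently, for large $d$,
$$
\max_jt_j\le d^{-w}T_{i-1}. \tag{S7}
$$
For the final one-site row, $t_j\le Ch^{\kappa/2}\le Cd^{-4w}$, while $T_I\ge cd^{-w}$. So (S7) also holds for that row, with $i=I+1$.

The constant $1$ is a witness at scale $T_0$ with strength $e^{-1/2}$. Suppose that we have a witness at scale $T_{i-1}$ with inverse polynomial strength. By (S7), Lemma S1 with $s=t_j/T_{i-1}$ supplies the dictionaries needed in Lemma S2. Take $\eta_0=\tau^{2^L}/4$. Then (S4), Lemma S3 and Cauchy–Schwarz give
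$$
\|G\|\,|D_J|\ge\tau^{2^L}/4.
$$
Now $Z=T_i^{-1}\sum_jt_jZ_j$ is standard Gaussian, and $Z_j=(t_j/T_i)Z+\zeta_j$ with $\zeta=(\zeta_j)$ independent of $Z$. Thus
$$
B(x,\zeta)=\Phi_J\big((t_jx/T_i+\zeta_j)_{j\le J}\big)
$$
is a witness at scale $T_i$ with strength $c\tau^{2^L}$. This completes the induction.

*Step 2: a descent direction.* Apply Lemmas S1 and S2 to the one-site row with $\eta_0=\tau/4$. We obtain
$$
|E[G\,D_J^\top\Phi_J\,e_\omega(U_J)]|\ge3\tau/4.
$$
The vector $U_J$ is independent of $\Phi_J$ and has covariance $\rho(Jh)I$. Removing $e_\omega(U_J)$ therefore changes the left side by at most $\|G\|M\rho(Jh)^{1/2}$. This is $o(\tau)$, because $Jh\ge\log^2d$. Hence
$$
y=E[G\Phi_J]=E[r(X)\Phi_J]
$$
has norm at least $\tau/2$.

A sample average over fresh single sites gives $|\hat y-y|\le\tau/16$ with high probability. The function
$$
u_0(x)=E[\hat y^\top\Phi_J\mid X=x]/|\hat y|
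$$
then satisfies $\|u_0\|\le1$ and $\langle r,u_0\rangle\ge|y|-2|\hat y-y|\ge3\tau/8$.

Write $Z_j=t_jX+\zeta_j$, with $\zeta$ independent of $X$. Define $u$ by replacing the conditional expectation with an average over $N$ stored draws of $\zeta$. Then $E\|u-u_0\|^2\le1/N$. For polynomial $N$, with high probability,
$$
\|u\|\le2,\qquad\langle r,u\rangle\ge\tau/4. \tag{S8}
$$

*Step 3: iteration.* We finish with a standard boosting argument (cf. Feldman, 2010). Let $\mathrm{opt}$ be the infimum in (7), and suppose that $\|r\|^2>\mathrm{opt}+\delta/2$. Choose $f$ in the class with $\|f-f_0\|^2<\|r\|^2-\delta/2$. Then
$$
2\langle r,f-\hat f\rangle=\|r\|^2+\|f-\hat f\|^2-\|f-f_0\|^2>\delta/2.
$$
So either $\langle r,-\hat f\rangle>\delta/8$ or $\langle r,f\rangle>\delta/8$. In the first case, $u=-\hat f$ satisfies (S8). In the second, some $|\omega|\le M$, possibly zero, has $|E[re_\omega]|\ge\tau$, and Steps 1 and 2 supply a direction satisfying (S8). In both cases,
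$$
\|r-\tau u/16\|^2\le\|r\|^2-\tau^2/64.
$$
Clipping cannot increase the error.

There are polynomially many candidates, all bounded by one. By Chebyshev's inequality, validation selects, with high probability, one whose squared error is within $\tau^2/128$ of the smallest. A round that starts above $\mathrm{opt}+\delta/2$ therefore reduces the squared error by at least $\tau^2/128$. Any other round increases it by at most $\tau^2/128\le\delta/2$. The initial squared error is at most one, so (7) holds after the last round. A union bound covers all steps.

*Step 4: cost and data.* Within one stage, evaluating (5) calls the previous witness polynomially many times. There are only $I+1$ stages, so each direction can be constructed and evaluated in polynomial time. Evaluating a direction does not call the earlier fits, so the cost of evaluating $\hat f$ grows additively over rounds. The numbers of rounds and of lag choices are polynomial.

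The required configurations are single sites and pairs of rows, and they can all be listed before seeing the data. Lemma S6 therefore transfers the conclusion to the designs of Assumption 2. $\square$

### S2.5 Proof of Corollary 1

Let $\eta$ be a sufficiently small constant multiple of $\delta/V$. It suffices to approximate each unit, within $O(\eta)$ in $L^2$, by a cosine network with polynomial outer weight and inner weights at most $d^{a'}$, for some fixed $a'<\nu b$. Indeed, the infimum over the original class is at most one, so passing to these approximations increases it by $O(V\eta)\le\delta/2$. Theorem 1 then applies with accuracy $\delta/2$, because it has no restriction on $g$ when $\nu\le2$.

For the logistic function,
$$
\sigma(y+c)=\sigma(c)+\int_0^\infty\frac{\sin(\xi(y+c))-\sin(\xi c)}{\sinh(\pi\xi)}\,d\xi.
$$
With $y=\omega^\top X$, the numerator has $L^2$ norm at most $\min(2,M\xi)$. Restricting the integral to $\eta/M\le\xi\le\log(e/\eta)$ therefore costs $O(\eta)$. A fine Riemann sum has outer weight $O(\log d)$ and inner weights $O(M\log d)$.

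For a bounded 1-Lipschitz activation, each unit is a bounded $M$-Lipschitz function of one standard Gaussian variable. Restrict it to $[-d,d]$ and extend it by reflection to a function of period $4d$. The $L^2$ change is exponentially small. By Jackson's theorem, the extension is uniformly within $\eta$ of a trigonometric polynomial with frequencies $O(M/\eta)=O(d^{a+g})$. That polynomial has $O(dM/\eta)$ terms, with bounded coefficients. $\square$

### S2.6 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* We use a periodic unit, as in Song et al. (2021) and Li et al. (2024). We adapt the conversion from uniform to Gaussian samples of Gupte et al. (2022) by applying it to successive kriging distributions.

Suppose that an estimator with the stated accuracy exists. Put $\lambda=d^c/M^2$, and let $d=\ell^k$ for a fixed integer $k\ge\max(1,3/c)$. Choose $C$ in Assumption 3 so large that $\sqrt n\,\ell^{1-C}\to0$.

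Take $n+\ell$ challenge pairs $(A_i,b_i)$. The last $\ell$ will provide independent test points. Put $\tilde A_i=(A_i+\upsilon_i)/p$, where the $\upsilon_i$ are independent and uniform on $[0,1)^\ell$. The $\tilde A_i$ are then independent and uniform on $[0,1)^\ell$.

*Covariates.* Let $\Omega=(\ell/\lambda)^{1/2}$. For each coordinate $j\le\ell$, generate $X_{1j},X_{2j},\dots$ in order. Draw $X_{ij}$ from its required Gaussian conditional law given the earlier entries, further conditioned on
$$
\Omega X_{ij}\equiv\tilde A_{ij}\pmod1.
$$
This is a one-dimensional discrete Gaussian law, which can be sampled with negligible error in polynomial time. Generate the remaining coordinates directly.

Every conditional variance is at least $\lambda$. Under the required law, the conditional density of $\Omega X_{ij}\bmod1$ therefore differs from one by at most
$$
2\sum_{t\ge1}e^{-2\pi^2\ell t^2}\le e^{-\ell}.
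$$
The generated covariates are thus within total variation distance $(n+\ell)\ell e^{-\ell}+o(1)=o(1)$ of the required law. They are independent of the secret $S$.

*Responses.* Put $c_*=\pi/\sinh\pi>1/4$. For $i\le n$, give the estimator
$$
Y_i=c_*\cos(2\pi b_i/p)+\epsilon_i,\qquad\epsilon_i\sim N(0,1).
$$
Clip its output $\hat f$ to $[-1,1]$, and declare that there is a secret if
$$
\frac1\ell\sum_{i>n}\hat f(X_i)\cos(2\pi b_i/p)>\frac1{50}. \tag{S9}
$$
For uniform challenge pairs, the summands are conditionally independent, bounded and centered. So (S9) has probability $o(1)$.

Now suppose that there is a secret. Let $\omega=2\pi\Omega S$, padded with zeros. Since $M\sqrt\lambda\ge\ell^{3/2}$,
$$
|\omega|\le2\pi\ell/\sqrt\lambda\le M
$$
for large $\ell$. With probability $1-o(1)$, every $2\pi b_i/p$ is within $4\pi\ell^{1-C}$ of $\omega^\top X_i$ modulo $2\pi$. The training data are therefore within total variation distance $O(\sqrt n\,\ell^{1-C})+o(1)=o(1)$ of data with mean
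$$
f_0(x)=c_*\cos(\omega^\top x).
$$
With probability at least $3/4-o(1)$, the output then satisfies
$$
E_X[\hat f(X)\cos(\omega^\top X)]\ge c_*/2-1/10>1/40.
$$
So (S9) has probability at least $3/4-o(1)$, which contradicts Assumption 3.

*Logistic networks.* Choose $T\in[2dM,3dM]$ with $\cos T=0$. Integration by parts gives
$$
-\int_{-T}^T\sigma(y-t)\sin t\,dt=\int_{-T}^T\sigma'(y-t)\cos t\,dt.
$$
The logistic density $\sigma'$ has characteristic function $\pi\xi/\sinh(\pi\xi)$. For $|y|\le dM$, the right side is therefore within $2e^{-dM}$ of $c_*\cos y$. For every $y$, its modulus is at most
$$
\sup_y\int_{\mathbb R}\sigma'(y-t)|\cos t|\,dt<1.
$$
Set $y=\omega^\top x$ and replace the left side by a Riemann sum with uniform error at most $e^{-d}$. For large $d$, this gives a member of $\mathcal F_{\rm logistic}(6dM,M)$ that is bounded by one. It is exponentially close to $c_*\cos(\omega^\top x)$ outside a set of Gaussian probability at most $2e^{-d^2/2}$. The preceding argument applies with this function as $f_0$. $\square$

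*Proof of Corollary 2.* In case 1, Lemma S5 gives $F_{ii}\ge\lambda_{\min}(R)\ge ch^{2\nu}$. In cases 2 and 3, (1) gives $F_{ii}\ge1-\rho(h/2)^2\ge ch^2$. In each case $M^2\min_iF_{ii}$ is at least a fixed positive power of $d$ for large $d$, so Theorem 2 applies. $\square$
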